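# Discovery of Even Weakly Predictive Word-Association Patterns with Arbitrarily Many Words Is Intractable unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the discovery of proximity word-association patterns with arbitrarily many words from labeled texts. Shimozono, Arimura and Arikawa observed that a trivial algorithm attains half of the maximum agreement, and proved that there is no approximation scheme unless P = NP. We show that the trivial ratio is optimal unless NP = RP. This holds for binary texts, for every proximity from two to infinity, and for samples that some pattern classifies without error. Under the same conditions, the best $\chi^2$ value, Gini gain and information gain on $m$ texts cannot be approximated within $m^{1-\varepsilon}$. These results follow from a theorem that does not depend on the form of the output. Unless NP = RP, no polynomial-time algorithm learns these patterns from texts of length $L$, under all distributions and with inverse-polynomial advantage, by hypotheses of at most $L\cdot 2^{(\log L)^\beta}$ bits for a fixed $\beta<1$. This size is enough to describe every pattern.

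**Keywords:** Text Databases, Proximity Word-association Patterns, Maximum Agreement, Hardness of Approximation, Weak Learning.

## §1 Introduction

In this paper, we determine how well the maximum agreement by *proximity word-association patterns* can be approximated when the number of words is not bounded.

Such a pattern consists of words $w_1,\dots,w_d$ and a proximity $k$. It matches a text if the words occur there in order, each starting at most $k$ letters after the start of the previous one. Given $m$ texts with binary labels, we want a pattern whose matches agree with as many labels as possible. Shimozono, Arimura and Arikawa [18] gave an algorithm for fixed $d$ and $k$ that takes nearly linear expected time on random texts. For unbounded $d$ they proved MAX SNP-hardness, using an alphabet that grows with the instance. They also noted that one of the two constant classifiers always attains the ratio $1/2$. This leaves open whether an efficient algorithm can guarantee a better ratio than one that never reads the texts.

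Several earlier results bear on this question. Miyano, Shinohara and Shinohara [15] proved that the consistency problem for regular patterns is NP-complete, which concerns perfect agreement only. For monomials, it is NP-hard to distinguish agreement $1-\varepsilon$ from $1/2+\varepsilon$ [8], even if halfspaces are allowed as hypotheses [9]. Those results need noisy labels, and their direct translation to texts uses a letter for each variable. Angluin, Aspnes, Eisenstat and Kontorovich [1] showed, under cryptographic assumptions, that subsequence patterns over a sufficiently large alphabet cannot be learned by any efficient hypotheses. Coding letters by words carries this over to binary texts with unbounded proximity (compare [3]), but does not give NP-hardness.

We answer the question under the worst-case assumption NP $\ne$ RP. Fix any proximity $2\le k\le\infty$, and suppose that the texts are binary and that some pattern classifies all of them correctly. We prove the following for every fixed $\varepsilon>0$ and $0<\beta<1$.

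* No polynomial-time algorithm can guarantee agreement on more than $m/2+m^{1/2+\varepsilon}$ texts. Hence the approximation threshold is exactly $1/2$. For $k=1$, in contrast, the problem is solvable exactly.
* No polynomial-time algorithm approximates the best $\chi^2$ value, Gini gain or information gain within $m^{1-\varepsilon}$. Our samples are balanced, and on balanced samples the factor $m$ is trivial.
* No polynomial-time distribution-free learner predicts the labels of texts of length $L$ with inverse-polynomial advantage, if its hypotheses can be written in $L\cdot 2^{(\log L)^\beta}$ bits. This includes all patterns, and also circuits, automata and programs of that description length.

For an alphabet that grows with the instance, as in [18], we add a short deterministic reduction that gives the threshold $1/2$ under P $\neq$ NP.

The difficulty over a binary alphabet is that a pattern need not respect the gadgets of a reduction. It may use long overlapping words, cross any separator, and choose its own proximity. We avoid analyzing this behavior by counting. A pattern that matches some text of length $L$ carries only $O(L\log L)$ bits, and we arrange that this is too little information unless a given formula is satisfiable.

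The closest earlier work is Hirahara's proof that learning programs is NP-hard [12], and we use its scheme. The label is secret-shared along the constraints of a PCP, and the shares are encrypted with random keys, one for each value of each variable. In [12] the hardness is relative to a size bound given with the instance, whereas maximum agreement has no size bound. To make the bound automatic, a pattern must store the keys of a satisfying assignment and decrypt on a text that is hardly longer than those keys. The known PCP gaps tolerate only a subpolynomial overhead. Our main construction meets this requirement by using the shift between the pattern and the text as a memory address.

After fixing notation, we describe this construction. We then prove the main theorem and derive its consequences for approximation and for weak learning.

## §2 Notions and Definitions

We write $[n]=\{1,\dots,n\}$, and logarithms are to base two. A *pattern* is a pair $\pi=\langle W,k\rangle$, where $W=(w_1,\dots,w_d)$ is a sequence of nonempty words and $k\in\{1,2,\dots,\infty\}$. Following [18], $\pi$ *matches* a string $s$ if there are positions $i_1,\dots,i_d$ such that $w_j$ occurs in $s$ starting at $i_j$, and $0<i_{j+1}-i_j\le k$ for $j<d$. The empty sequence matches every string. We identify a pattern with the 0–1 function that indicates its matches.

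A *sample* is a set of $m$ strings, called *documents*, each labeled 0 or 1. It is *balanced* if each label is used $m/2$ times.

**Definition 2.1**
MAX AGREEMENT. Given a sample, find a pattern that maximizes the number of documents on which its value equals the label. In MAX AGREEMENT($k$), the proximity must be $k$. Neither problem restricts the number or the lengths of the words.

With proximity one, the words start at consecutive positions. They either conflict or can be superposed into a single word. Thus MAX AGREEMENT(1) is solved in polynomial time by trying the subwords of the documents and the two constant patterns.

A *classifier* is any function $h:\{0,1\}^L\to\{0,1\}$. For distributions $P_0,P_1$ on $\{0,1\}^L$, its *advantage* is
$$\mathrm{adv}(h)=\Pr_{s\sim P_1}[h(s)=1]-\Pr_{s\sim P_0}[h(s)=1].$$
If $b$ is a uniform bit and $s\sim P_b$, then $h(s)=b$ with probability $(1+\mathrm{adv}(h))/2$.

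**Lemma 2.1**
For large $L$, patterns define at most $2^{2L\log L}$ classifiers on $\{0,1\}^L$.

**Proof**
Suppose that $\langle W,k\rangle$ matches some $s\in\{0,1\}^L$. Then $W$ is determined by $s$ and, for each position of $s$, the length of the word placed there (zero if none). All proximities $k\ge L$ are equivalent. Together with the zero function, this gives at most $2^L(L+1)^LL+1$ classifiers. ■

A *constraint system* has a set $V$ of variables with values in $[R]$ and a list $E$ of constraints. A constraint $e$ involves $D$ distinct variables $v(e,1),\dots,v(e,D)$ and has a set $\mathrm{Sat}(e)\subseteq[R]^D$ of satisfying tuples. Let $\deg(v)\ge1$ be the number of constraints involving $v$. We use the following theorem of Dinur, Fischer, Kindler, Raz and Safra [6], in the form given in [7, Theorem 1.5].

**Theorem 2.1**
For every $0<\alpha<1$, there are a constant $D$ and a polynomial-time map from CNF formulas $\phi$ of size $n$ to constraint systems with $R\le 2^{O((\log n)^\alpha)}$, with the following properties. If $\phi$ is satisfiable, then some assignment satisfies all constraints. Otherwise, every assignment satisfies at most a fraction $\delta=2^{-(\log n)^\alpha}$ of them.

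There is one constraint for each random string of the verifier, so $|E|$ is a power of two. By merging repeated queries and adding dummy variables, we make the variables of each constraint distinct and $D$ a power of two.

## §3 Reading a Table by Association of Words

Fix a constraint system, and call the elements of
$$A=\{(e,\tau)\mid e\in E,\ \tau\in \mathrm{Sat}(e)\}$$
*anchors*. Fix integers $f\ge 1$ and $Q\ge\max(2,|A|)$, and a power of two $T\le Q$.

A *state* consists of a tuple $\tau_e\in\mathrm{Sat}(e)$ for every $e\in E$ and a table $Y\in\{0,1\}^{f\times Q}$. A *lookup* is a quadruple $(e,q,\rho,c)$ with $e\in E$, $q\in[Q]$, $\rho:\mathrm{Sat}(e)\to[f]$ and $c:\mathrm{Sat}(e)\to\{0,1\}$. Its *value* in a state is
$$Y[\rho(\tau_e),q]\oplus c(\tau_e).$$
The row that is read thus depends on both the state and the lookup. Complementing $c$ negates the value. We shall encode a state as a pattern and $T$ lookups as a document, so that matching computes the parity of their values.

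Let $\Gamma$ be the disjoint union of $A$, $[Q]\times\{0,1\}$ and $\{\#_0,\dots,\#_{2\log T}\}$. Give each $\gamma\in\Gamma$ a distinct binary index $b_1\cdots b_r$, where $r=\lceil\log|\Gamma|\rceil$, and define its *codeword*
$$\mathrm{code}(\gamma)=00\,10101\;00b_1\;00b_2\cdots00b_r .$$
All codewords have length $\kappa=7+3r=O(\log Q)$.

A string is *clean* if it is a concatenation of codewords and zeros. A sequence of words is *clean* if each word is a codeword or the one-letter word 0, which we call a *filler*. In both cases the *skeleton* $\mathrm{sk}(\cdot)\in\Gamma^*$ lists the letters of the codewords in order. A *tag* is a string in $\{0000,0011\}^*$.

**Lemma 3.1**
Let $x$ be a clean string.

(a) If $W$ is clean, $y$ is a tag and $\langle W,\infty\rangle$ matches $xy$, then $\mathrm{sk}(W)$ is a subsequence of $\mathrm{sk}(x)$.

(b) Let $u\ge1$ be an integer and let $i<i'$ be positions of $x$ holding 0. Suppose that the part of $x$ strictly between them has length at most $7u$ and contains $0^{5u}$. Then exactly $5u$ fillers can be placed between them so that all steps from $i$ to $i'$ have length 1 or 2.

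**Proof**
(a) In $xy$, the string 10101 occurs only at the third position of a codeword of $x$. Since codewords have equal length, a codeword occurs only where it was written.

(b) Since $x$ does not contain 11, placing a filler on every zero between $i$ and $i'$ gives steps of length at most 2. This uses between $5u$ and $7u$ fillers. We may remove any of the fillers on the second, fourth, sixth, … letters of the run $0^{5u}$, other than its last letter, because their neighbors remain. There are $\lfloor(5u-1)/2\rfloor\ge2u$ such fillers. ■

We first encode one lookup. A *row* is a list of $|A|+2Q+1$ slots: one for each anchor, one for each letter $(q,b)$, and a last one for $\#_0$, in a fixed order. A slot either holds its own letter or is empty. The last slot always holds $\#_0$.

A list of rows becomes a clean string if we write $\mathrm{code}(\gamma)0^{5\kappa}$ for a slot holding $\gamma$, and $0^{6\kappa}$ for an empty slot. It becomes a clean sequence if we take the word $\mathrm{code}(\gamma)$ for a slot holding $\gamma$, take a filler for an empty slot, and put $5\kappa$ further fillers between consecutive slots.

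Let $F=2f$. Given a state, define a table $Y'$ with $F$ rows by
$$Y'[2i-1+b,\,q]=Y[i,q]\oplus b\qquad(i\in[f],\ b\in\{0,1\}).$$
The sequence $W_0$ is made from rows $0,\dots,F+1$. Apart from $\#_0$, they hold the following letters.

* Rows $0$ and $F+1$ hold the anchors $(e,\tau_e)$ for $e\in E$.
* Row $i\in[F]$ holds the letters $(q,Y'[i,q])$ for $q\in[Q]$.

Given a lookup $(e,q,\rho,c)$, let $a(\tau)=2\rho(\tau)-1+c(\tau)\in[F]$, so that its value is $Y'[a(\tau_e),q]$. The string of the lookup is made from rows $0,\dots,2F$. All slots hold their letters, with two exceptions.

* For this $e$, each anchor $(e,\tau)$ appears only in rows $F-a(\tau)$ and $2F+1-a(\tau)$.
* For this $q$, the letter $(q,0)$ is missing from row $F$.

Let $U_0$ be the string made in the same way without the exceptions. All these strings have length
$$\ell_0=6\kappa(|A|+2Q+1)(2F+1)=O(fQ\log Q).$$

We say that a clean string $x$ *accepts* a clean sequence $W$ if $\langle W,2\rangle$ matches $x$. It *rejects* $W$ if $\mathrm{sk}(W)$ is not a subsequence of $\mathrm{sk}(x)$.

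**Lemma 3.2**
The string $U_0$ accepts $W_0$. The string of a lookup accepts $W_0$ if its value is 1, and rejects $W_0$ if its value is 0.

**Proof**
By Lemma 3.1(b), $5\kappa$ fillers lead from the start of any slot to the start of the next. Every slot starts with 0. So a string accepts $W_0$ whenever, for some shift $s$, each row $i$ of $W_0$ holds only letters that are present in row $s+i$ of the string. For $U_0$ we take $s=0$.

For a lookup, let $a=a(\tau_e)$ and $s=F-a$. With this shift, both copies of $(e,\tau_e)$ meet their copies in the string, and row $a$ meets row $F$. If the value is 1, then row $a$ does not hold $(q,0)$, so the string accepts.

Suppose that the value is 0 and that $\mathrm{sk}(W_0)$ embeds in the skeleton of the string. Each skeleton contains $(e,\tau_e)$ exactly twice, with exactly $F+1$ copies of $\#_0$ in between. All these letters must be matched one to one. Hence row $a$ embeds in row $s+a=F$. But the former holds $(q,0)$ and the latter does not. ■

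We next combine lookups. Gadgets for conjunction and disjunction are familiar from reductions to subsequence problems [1, 5]. The ones below work for all proximities $k\ge 2$ at once. For $1\le j\le2\log T$, let $u=\ell_{j-1}$ and define
$$W_j=(W_{j-1},\ \underbrace{0,\dots,0}_{5u},\ \mathrm{code}(\#_j),\ \underbrace{0,\dots,0}_{5u},\ W_{j-1}),\qquad Z_j=0^{5u}\,\mathrm{code}(\#_j)\,0^{5u}.$$
The strings of level 0 are $U_0$ and the strings of lookups. For $x,x'$ of level $j-1$, we define strings of level $j$ by
$$\mathrm{AND}(x,x')=x\,Z_j\,x',\qquad \mathrm{OR}(x,x')=x\,Z_j\,U_{j-1}\,Z_j\,x',$$
and we put $U_j=\mathrm{AND}(U_{j-1},U_{j-1})$. Since $\kappa\le u$, these strings have length at most $25u$. We pad them with zeros to length $\ell_j=32\ell_{j-1}$.

**Lemma 3.3**
Let $x,x'$ be of level $j-1$.

(a) $\mathrm{AND}(x,x')$ accepts $W_j$ if both strings accept $W_{j-1}$, and rejects $W_j$ if one of them rejects $W_{j-1}$.

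(b) $\mathrm{OR}(x,x')$ accepts $W_j$ if one of the strings accepts $W_{j-1}$, and rejects $W_j$ if both reject $W_{j-1}$.

**Proof**
(a) Place the two copies of $W_{j-1}$ in $x$ and $x'$, and place $\mathrm{code}(\#_j)$ in $Z_j$. All our words start with 0. Each of the two remaining gaps contains $0^{5u}$ and has length at most $\kappa+5u+u\le7u$, so Lemma 3.1(b) fills it. For rejection, note that $\#_j$ occurs once in each skeleton. An embedding must therefore put one copy of $\mathrm{sk}(W_{j-1})$ in $\mathrm{sk}(x)$ and the other in $\mathrm{sk}(x')$.

(b) By (a) and induction, $U_{j-1}$ accepts $W_{j-1}$. For acceptance, apply the argument of (a) to $xZ_jU_{j-1}$ or to $U_{j-1}Z_jx'$. For rejection, consider an embedding of skeletons. If $\#_j$ goes to its first occurrence, then $\mathrm{sk}(W_{j-1})$ embeds in $\mathrm{sk}(x)$. If it goes to its second, then $\mathrm{sk}(W_{j-1})$ embeds in $\mathrm{sk}(x')$. ■

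**Theorem 3.1**
Let $\ell=T^{10}\ell_0=O(T^{10}fQ\log Q)$. Each state determines a sequence $W$ of binary words, and each list of $T$ lookups determines a string $x\in\{0,1\}^\ell$, computable in time polynomial in $\ell$, with the following property. For every tag $y$ and every $2\le k\le\infty$, the pattern $\langle W,k\rangle$ matches $xy$ if and only if the parity of the $T$ values is 1.

**Proof**
We have $p\oplus p'=(p\wedge\neg p')\vee(\neg p\wedge p')$ and $\neg(p\oplus p')=(p\wedge p')\vee(\neg p\wedge\neg p')$. So the parity is computed by a complete binary tree of AND and OR gates of depth $J=2\log T$, whose leaves are the given lookups and their negations. Negations of lookups are lookups. Let $x$ be the corresponding string of level $J$, and let $W=W_J$. Then $|x|=32^J\ell_0=\ell$.

By Lemmas 3.2 and 3.3, if the parity is 1, then $x$ accepts $W$, and the pattern matches $xy$ for every $k\ge2$. If the parity is 0, then $x$ rejects $W$, and by Lemma 3.1(a) the pattern does not match $xy$ for any $k$. ■

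## §4 Hardness against All Classifiers of Nearly Linear Description Length

Let $g_\beta(L)=2^{(\log L)^\beta}$. For $0<\beta<1$, this function grows faster than every power of $\log L$ and more slowly than every power of $L$. Our main theorem is the following.

**Theorem 4.1**
Fix $0<\beta<1$. There is a randomized polynomial-time algorithm that, given a CNF formula $\phi$ of sufficiently large size $n$, outputs polynomial-time samplers for two distributions $P_0,P_1$ on $\{0,1\}^L$. The length $L\ge n$ depends only on $\phi$, and the following hold.

(i) If $\phi$ is satisfiable, then there is always a sequence $W$ of binary words such that, for every $2\le k\le\infty$, the pattern $\langle W,k\rangle$ matches every string in the support of $P_1$ and none in the support of $P_0$.

(ii) Suppose that $\phi$ is unsatisfiable. Let $\mathcal H$ be any set of at most $2^{Lg_\beta(L)}$ classifiers, fixed before the algorithm tosses its coins. Then with probability at least $1-2^{-L}$, every $h\in\mathcal H$ satisfies $|\mathrm{adv}(h)|\le2^{-g_\beta(L)}$.

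We describe the reduction first. Choose rational numbers $\beta',\alpha$ with $\beta<\beta'<\alpha<1$, and apply Theorem 2.1 with $\alpha$. Let

* $t$ be the least power of two with $t\ge2^{(\log n)^{\beta'}}$,
* $Q$ be the least power of two with $Q\ge\max(n,|E|R^D)$,
* $\lambda_v$ be the least power of two with $\lambda_v\ge Q\deg(v)$, for each $v\in V$.

Put $T=4Dt^2$, $N=tDR^D$ and $f=\sum_v\lambda_v\le2DQ|E|$. Both $t$ and $R^D$ are $n^{o(1)}$, and $t/\log n\to\infty$. So for large $n$,
$$T\le Q,\qquad 100t\le Q,\qquad 40N\le Q,\qquad 4N\le2^t. \tag{1}$$
We identify the $f$ rows of a table with the pairs $(v,z)$, where $v\in V$ and $z\in[\lambda_v]$. Let $\ell$ be as in Theorem 3.1, and let $L=5\ell$. Then $L\ge Q\ge n$ and
$$L=O(t^{20}Q^2|E|\log n), \tag{2}$$
which is polynomial in $n$.

For each *name* $(q,v,a)\in[Q]\times V\times[R]$, the reduction draws an independent uniform *key* $K_{q,v,a}\in\{0,1\}^{\lambda_v}$. The collection $K$ of all keys is its only randomness. The distribution $P_b$ is the output of the procedure in Fig. 1.

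> **Procedure** *Document*$_K(b)$:
>
> 1. Draw bits $\sigma_1,\dots,\sigma_t$ uniformly subject to $\bigoplus_i\sigma_i=b$.
> 2. For each $i\in[t]$, draw $(e_i,q_i)\in E\times[Q]$ uniformly.
> 3. For each $i$ and each $\tau\in\mathrm{Sat}(e_i)$, draw bits $\sigma_{i,\tau,1},\dots,\sigma_{i,\tau,D}$ uniformly subject to $\bigoplus_j\sigma_{i,\tau,j}=\sigma_i$.
> 4. For each such $(i,\tau,j)$, let $v=v(e_i,j)$. Draw positions $z_{i,\tau,j,p}\in[\lambda_v]$ uniformly for $p\in[4t]$. Compute the *mask* and the *ciphertext*
> $$\mu_{i,\tau,j}=\bigoplus_{p}K_{q_i,v,\tau[j]}[z_{i,\tau,j,p}],\qquad c_{i,\tau,j}=\sigma_{i,\tau,j}\oplus\mu_{i,\tau,j}.$$
> 5. For each $(i,j,p)\in[t]\times[D]\times[4t]$, form the lookup $(e_i,q_i,\rho,c)$. Here $\rho(\tau)=(v(e_i,j),z_{i,\tau,j,p})$, and $c(\tau)$ is $c_{i,\tau,j}$ if $p=1$ and 0 otherwise.
> 6. Output $xy$, where $x$ is the string of these $T$ lookups and $y$ is a uniform tag of $\ell$ blocks.

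**Fig. 1** The procedure that samples a document with label $b$. Different draws use independent coins.

The tag serves only to make sampled documents distinct. The output is determined by the pairs $(e_i,q_i)$, the positions, the ciphertexts and the tag.

**Lemma 4.1**
Statement (i) of Theorem 4.1 holds.

**Proof**
Let $\theta:V\to[R]$ satisfy all constraints. Consider the state given by
$$\tau_e[j]=\theta(v(e,j)),\qquad Y[(v,z),q]=K_{q,v,\theta(v)}[z].$$
Fix $i$ and $j$, and let $\tau=\tau_{e_i}$. The values of the lookups $(i,j,p)$ for $p\in[4t]$ have parity $\mu_{i,\tau,j}\oplus c_{i,\tau,j}=\sigma_{i,\tau,j}$. Summing modulo two over $j$ gives $\sigma_i$, and then summing over $i$ gives $b$. Now apply Theorem 3.1. ■

For (ii), we use the fact that a parity of a few random positions of an unpredictable key is nearly uniform. This idea is familiar from bounded-storage cryptography [4]. We prove the form that we need.

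**Lemma 4.2**
Let $\lambda\ge100t$. Let $X\in\{0,1\}^\lambda$ take each value with probability at most $2^{-0.95\lambda}$, and let $M$ be a jointly distributed variable with at most $2^{\lambda/40}$ values. Let $z\in[\lambda]^{4t}$ be uniform and independent of $(X,M)$, and put $\mu=\bigoplus_pX[z_p]$. Then replacing $\mu$ by an independent uniform bit changes the distribution of $(M,z,\mu)$ by at most $2^{1-2t}$ in statistical distance.

**Proof**
The values of $M$ with probability below $2^{-\lambda/20}$ have total probability at most $2^{-\lambda/40}\le2^{-2t}$. Condition on any other value. Then $X$ takes each value with probability at most $2^{-0.9\lambda}$.

Let $X'$ be an independent copy of the conditioned $X$, and let $\eta$ be the fraction of positions at which $X$ and $X'$ differ. Then
$$\mathbb E_z\Big[\big(\mathbb E_X(-1)^\mu\big)^2\Big]=\mathbb E\big[(1-2\eta)^{4t}\big]\le2^{-4t}+\Pr\big[|\eta-\tfrac12|>\tfrac14\big].$$
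By Hoeffding's inequality, for each value of $X$ at most $2e^{-\lambda/8}2^\lambda$ strings $X'$ give $|\eta-\frac12|>\frac14$. So the last probability is at most
$$2e^{-\lambda/8}2^{0.1\lambda}\le2^{1-0.08\lambda}\le2^{-4t}.$$
The conditional distance equals $\frac12\mathbb E_z|\mathbb E_X(-1)^\mu|$, which is at most $2^{-2t}$ by the Cauchy–Schwarz inequality. Adding the two contributions proves the lemma. ■

Define
$$G=\tfrac14(4\delta)^{-1/D},\qquad \Lambda=GQ^2|E|/20 ,$$
so that $(4G)^D\delta=1/4$. We write $\mathrm{adv}_K$ to show the dependence on the keys. The next proof begins with the maximal-restriction argument of Göös, Lovett, Meka, Watson and Zuckerman [11].

**Lemma 4.3**
If $\phi$ is unsatisfiable, then every fixed classifier $h$ satisfies
$$\Pr_K\big[\mathrm{adv}_K(h)>2^{1-t}\big]<2^{-\Lambda}.$$

**Proof**
Let $\mathcal K$ be the set of $K$ with $\mathrm{adv}_K(h)>2^{1-t}$, and suppose that $\Pr[K\in\mathcal K]\ge2^{-\Lambda}$. We shall find a distribution on $\mathcal K$ under which the mean advantage is at most $2^{1-t}$, which is a contradiction.

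*Fixing a few keys.* For a set $B$ of names, let $K_B$ be their keys and $\|B\|$ the total length of these keys. Choose an inclusion-maximal $B$ for which some value $\omega$ satisfies
$$\Pr[K\in\mathcal K\mid K_B=\omega]\ge2^{-\Lambda+\|B\|/20}.$$
The empty set qualifies, so $B$ exists. The left side is at most one, so $\|B\|\le20\Lambda$.

Let $\nu\notin B$ be a name whose key has length $\lambda$. By maximality, every $\omega'\in\{0,1\}^\lambda$ satisfies
$$\Pr[K_\nu=\omega'\mid K\in\mathcal K,\,K_B=\omega]=2^{-\lambda}\,\frac{\Pr[K\in\mathcal K\mid K_B=\omega,\,K_\nu=\omega']}{\Pr[K\in\mathcal K\mid K_B=\omega]}<2^{-0.95\lambda}. \tag{3}$$
From now on, $K$ is uniform on $\{K\in\mathcal K\mid K_B=\omega\}$ and independent of the coins of the procedure.

*The fixed keys cover few constraints.* Let $B(q,v)=\{a\mid(q,v,a)\in B\}$. Call $(e,q)$ *exposed* if some $\tau\in\mathrm{Sat}(e)$ has $\tau[j]\in B(q,v(e,j))$ for all $j$. Call it *heavy* if $\sum_j|B(q,v(e,j))|>4G$. For uniform $(e,q)$, the mean of this sum is
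$$\frac1{Q|E|}\sum_{q,v}\deg(v)\,|B(q,v)|\le\frac{\|B\|}{Q^2|E|}\le G .$$
So at most a quarter of the pairs are heavy.

For a fixed $q$, give each variable $v$ an independent uniform value from $B(q,v)$, or any value if this set is empty. If $(e,q)$ is exposed and not heavy, this assignment satisfies $e$ with probability at least $(4G)^{-D}$. By Theorem 2.1, such pairs form at most a fraction $(4G)^D\delta=1/4$. Hence at most half of all pairs are exposed, and the $t$ pairs of Step 2 are all exposed with probability at most $2^{-t}$.

*One unexposed pair hides the label.* Fix the outcome of Step 2, and suppose that $(e_{i^*},q_{i^*})$ is not exposed. There are at most $N$ masks. For either value of $b$, replace the masks whose keys are outside $B$ by independent uniform bits, one at a time.

Consider one replacement, of a mask $\mu$ with key $K_\nu$ and positions $z$. Fix all random choices other than $K$, $z$ and the new uniform bit. These choices are independent of $(K,z)$. Let $M$ list the other masks. It is now a function of $K$ with at most $2^N$ values, and the document is a function of $(M,z,\mu)$. The key $K_\nu$ has length at least $Q$, so (1) and (3) allow us to apply Lemma 4.2 with $X=K_\nu$. Thus the replacement changes the distribution of the document by at most $2^{1-2t}$.

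After all replacements, for each $\tau\in\mathrm{Sat}(e_{i^*})$ at least one ciphertext $c_{i^*,\tau,j}$ is an independent uniform bit. The other $D-1$ bits $\sigma_{i^*,\tau,j'}$ are jointly uniform whatever the value of $\sigma_{i^*}$, independently for different $\tau$. So the document can be generated from $K$, the bits $(\sigma_i)_{i\ne i^*}$ and fresh coins. Their joint distribution does not depend on $b$.

It follows that
$$\mathbb E_K\,\mathrm{adv}_K(h)\le2^{-t}+2N\cdot2^{1-2t}\le2^{1-t},$$
where the last step uses (1). This is the required contradiction. ■

**Proof of Theorem 4.1**
Statement (i) is Lemma 4.1. Since $L$ is polynomial in $n$, we have $g_\beta(L)=2^{O((\log n)^\beta)}\le t-1$ for large $n$. By (2) and $\beta<\beta'<\alpha$,
$$\frac{\Lambda}{L}=\Omega\Big(\frac{G}{t^{20}\log n}\Big)=2^{\Omega((\log n)^\alpha)}\ge3g_\beta(L).$$
Apply Lemma 4.3 to $h$ and $1-h$ for every $h\in\mathcal H$. Except with probability $2\cdot2^{Lg_\beta(L)}2^{-\Lambda}\le2^{-L}$, all of them satisfy $|\mathrm{adv}(h)|\le2^{1-t}\le2^{-g_\beta(L)}$. ■

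Statement (i) also holds for patterns $*w_1*\cdots*w_d*$, in which the words may not overlap and $*$ stands for any string. To see this, delete the fillers from $W$. The skeleton is unchanged, and distinct occurrences of codewords never overlap.

## §5 Hardness of Approximating Agreement and Statistical Measures

Consider a balanced sample. Suppose that a classifier takes the value 1 on $a_1$ positive and $a_0$ negative documents, and let $a=a_1+a_0$ and $\Delta=a_1-a_0$. Its agreement is $m/2+\Delta$. The $\chi^2$ value of its contingency table is
$$\chi^2=\frac{\Delta^2}{a}+\frac{\Delta^2}{m-a},$$
where $0/0=0$. Its Gini gain equals $\chi^2/(2m)$. Its information gain in nats is at most $\chi^2/m$, since relative entropy is bounded by the $\chi^2$ divergence. A perfect classifier has $\chi^2=m$ and information gain $\ln2$.

**Theorem 5.1**
For every $\varepsilon>0$, there is a randomized polynomial-time map from CNF formulas $\phi$ to balanced samples of binary documents such that the following holds with probability $1-o(1)$. If $\phi$ is satisfiable, then for every $2\le k\le\infty$ some pattern of proximity $k$ agrees on all $m$ documents. Otherwise, every pattern of every proximity has $\chi^2\le m^\varepsilon$ and agrees on at most $m/2+m^{1/2+\varepsilon}$ documents.

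**Proof**
Apply Theorem 4.1 with $\beta=1/2$. Let $C=Lg_\beta(L)\le L^2$ and $m=2L^{\lceil3/\varepsilon\rceil}$. Draw $m/2$ documents from each $P_b$ and label them $b$. Their tags are distinct except with probability $m^22^{-\ell}=o(1)$. If they are not distinct, output any balanced sample. The satisfiable case now follows from (i).

Suppose that $\phi$ is unsatisfiable. Let $\mathcal H$ consist of the patterns and their complements, so that $|\mathcal H|\le2^C$ by Lemma 2.1. Fix keys for which the conclusion of (ii) holds. For $h\in\mathcal H$, let $\bar a_b$ be the expectation of $a_b$. Then $|\bar a_1-\bar a_0|\le m2^{-g_\beta(L)}\le1$ for large $L$.

By Bernstein's inequality, except with probability $4\cdot2^Ce^{-2C}=o(1)$, every $h\in\mathcal H$ and $b\in\{0,1\}$ satisfy
$$|a_b-\bar a_b|\le2\sqrt{C\bar a_b}+2C .$$
This gives $\bar a_b\le2a_b+8C$, and hence $\Delta^2=O(C(a+C))$. We also have $|\Delta|\le a$. Using the first bound when $a\ge C$ and the second otherwise, we obtain $\Delta^2/a=O(C)$. The same argument for $1-h$ gives $\Delta^2/(m-a)=O(C)$.

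Therefore $\chi^2=O(L^2)\le m^\varepsilon$ for large $L$, and $|\Delta|\le\sqrt{m\chi^2}\le m^{1/2+\varepsilon}$. ■

**Corollary 5.1**
Assume NP $\ne$ RP. Fix $\varepsilon>0$, and let the proximity be free or fixed to any value $2\le k\le\infty$. Even on balanced binary samples that some such pattern classifies perfectly, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a pattern

(a) that agrees on more than $m/2+m^{1/2+\varepsilon}$ documents, or

(b) whose $\chi^2$ value, Gini gain or information gain is within a factor $m^{1-\varepsilon}$ of the optimum.

In particular, the best constant approximation ratio for MAX AGREEMENT, and for MAX AGREEMENT($k$) with $k\ge2$, is $1/2$.

**Proof**
Matching can be tested in polynomial time by dynamic programming. By Theorem 5.1, applied with $\varepsilon/2$, such an algorithm would decide satisfiability with bounded error. Finally, NP $\subseteq$ BPP implies NP = RP [13]. ■

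The exponent in (b) is optimal for balanced samples. A longest document, taken as a one-word pattern, matches only itself. It has $\chi^2\ge1$ and information gain at least $(\ln2)/m$, so it is within a factor $m$ of the optimum for all three measures.

If the alphabet may grow and only patterns are considered, neither randomness nor a PCP is needed. The positive documents below use a gadget of Maier [14]. The negative documents use a word that contains all short sequences except prescribed ones (compare [16, Lemma 3]).

**Theorem 5.2**
Fix $0<\varepsilon<1$, and let the alphabet be part of the instance. It is NP-hard, under deterministic reductions, to distinguish balanced samples on which a pattern of proximity $\infty$ agrees everywhere from those on which every pattern agrees on at most $m/2+m^\varepsilon$ documents.

**Proof**
We reduce from 3-colorability of a graph with at least one edge. For each edge $uv$ with $u<v$ and each color $c$, there is a *condition* that $u$ and $v$ do not both have color $c$. Number the conditions $0,\dots,r-1$. Let $p$ be the least prime with $p\ge(2r^2)^{1/\varepsilon}$. For $j=(j_1,j_2)\in\mathbb Z_p^2$ and $i\in\mathbb Z_p$, let
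$$\psi_j(i)=((j_1i+j_2)\bmod p)\bmod r .$$
If $I\subseteq\mathbb Z_p$ and $|I|\ge2r^2$, then some $\psi_j$ maps $I$ onto the set of all conditions. Indeed, for uniform $j$ the values $\psi_j(i)$ are pairwise independent, and each equals a given condition with probability at least $1/(2r)$. By Chebyshev's inequality, that condition is missed with probability less than $2r/|I|\le1/r$.

We use letters $(j,v,c)$, ordered lexicographically. Let $A_1,\dots,A_s$ be the successive triples of letters with a common $(j,v)$. A string in $A_1A_2\cdots A_s$ describes one coloring for each $j$. Call a string *full* if it has such a subsequence.

For $j$ and a condition $(u,v,c)$, list the letters with first entry $j$ twice, each time in increasing order. Omit $(j,u,c)$ from the first list and $(j,v,c)$ from the second. The $j$th coloring is a subsequence of the result exactly when it satisfies the condition. Let $x_i$ be the concatenation, over all $j$ in order, of these strings for the conditions $\psi_j(i)$. All $x_i$ have the same length $l$.

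Let $y=B_1^l\cdots B_s^l$, where $B_z$ lists all letters outside $A_z$. A full string is not a subsequence of $y$: by induction, its chosen letter from $A_z$ would have to lie after the block $B_z^l$. Conversely, a string of length at most $l$ that is not full splits greedily as $w_1a_1w_2\cdots a_{z-1}w_z$ with $z\le s$, where $a_i\in A_i$ and $w_i$ avoids $A_i$. The pieces $w_1,\ a_1w_2,\ \dots,\ a_{z-1}w_z$ embed in the first $z$ blocks, so this string is a subsequence of $y$.

The sample has $m=2p$ documents and uses new letters $\diamond_i,\diamond'_i$ for $i\in\mathbb Z_p$. The $i$th positive document is $x_i$ with $|y|$ copies of $\diamond_i$ inserted between every two consecutive letters. The $i$th negative document is $y\diamond'_i$.

If the graph has a proper coloring, use it for every $j$. Its letters, taken as one-letter words with proximity $\infty$, form a pattern that agrees everywhere.

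Suppose that there is no proper coloring, and let a pattern match the positive documents indexed by $I$. If $|I|<2r^2$, its agreement is at most $m/2+m^\varepsilon$. Otherwise each of its words occurs in two positive documents, and so is a single letter $(j,v,c)$. These letters spell a common subsequence $w$ of the $x_i$ for $i\in I$.

The string $w$ is not full, since for some $j$ its $j$th coloring would satisfy every condition. So $w$ is a subsequence of $y$. If $|w|\ge2$, the inserted letters force the proximity to exceed $|y|$. Hence the pattern matches every negative document, and its agreement is at most $m/2$. ■

## §6 Weak PAC-Learning

Boosting [17] requires of its base learner only a slight edge over guessing, so it might seem to avoid the hardness of exact optimization. Theorem 4.1 excludes even this edge for learners that return patterns, unless NP = RP.

Let $\mathcal H_L$ be a class of classifiers on $\{0,1\}^L$ whose representations can be recognized and evaluated in polynomial time. A *weak learner for proximity $k$ by $\mathcal H_L$* receives examples drawn from an arbitrary distribution on $\{0,1\}^L$ and labeled by a pattern of proximity $k$. It runs in time polynomial in $L$. With probability at least $2/3$, it outputs a member of $\mathcal H_L$ whose error is at most $1/2-1/p(L)$, where $p$ is a fixed polynomial.

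**Corollary 6.1**
Assume NP $\ne$ RP, and fix $2\le k\le\infty$ and $0<\beta<1$. There is no weak learner for proximity $k$ by

(a) any class with $\log|\mathcal H_L|\le Lg_\beta(L)$, and in particular the class of all patterns, or

(b) decision trees of depth at most $g_\beta(L)$ whose nodes test arbitrary patterns.

**Proof**
Given $\phi$, apply Theorem 4.1 with some $\beta^*\in(\beta,1)$ in place of $\beta$. Run the learner, within its time bound, on examples $(s,b)$ with $b$ uniform and $s\sim P_b$. Reject if it returns no valid hypothesis. Otherwise estimate the accuracy of the hypothesis to within $1/(4p(L))$ on fresh examples, and accept if the estimate is at least $1/2+1/(2p(L))$. By (i), a satisfiable formula is accepted with probability at least $2/3-o(1)$.

Let $\phi$ be unsatisfiable. In case (a), statement (ii) bounds the advantage of every hypothesis by $2^{-g_{\beta^*}(L)}$ with probability $1-o(1)$.

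In case (b), let $j=\lfloor g_\beta(L)\rfloor$. A tree is a sum of at most $2^j$ disjoint conjunctions, each of at most $j$ patterns or their complements. By Lemma 2.1, there are at most $2^{j(2L\log L+1)}\le2^{Lg_{\beta^*}(L)}$ such conjunctions. So with probability $1-o(1)$, every tree has advantage at most $2^{j-g_{\beta^*}(L)}$.

In both cases the advantage is $L^{-\omega(1)}$, and $\phi$ is accepted with probability $o(1)$. Thus NP $\subseteq$ BPP, and NP = RP. ■

## §7 Conclusion

We showed that, unless NP = RP, the approximation threshold for maximum agreement with arbitrarily many words is $1/2$ for every proximity of at least two, even on noise-free binary samples. The same reduction excludes weak learning by every class of nearly linear description length. Thus the bound on the number of words in the algorithm of [18] cannot be dropped, even if one asks only for a slight correlation with the labels.

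Two restrictions remain. First, the reduction for the binary alphabet is randomized, and we have a deterministic one only for growing alphabets. Second, Theorem 4.1 does not cover hypotheses of arbitrary polynomial size, since such a hypothesis can store all the keys. NP-hardness of unrestricted learning faces known barriers [2], and for natural kinds of reductions it is tied to the existence of witness encryption [10].
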